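# A Short Proof of the Identifiability Theorem for Blackwell Optimal Policies in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Boone and Gaujal: on deterministic MDPs, a Blackwell optimal policy can be identified with fixed confidence exactly when the optimal cycle and the bias optimal policy are both unique. First, we observe that these conditions describe a finite union of open convex cones, one per policy. Then we perturb any other instance in two opposite directions. By convexity, the two perturbations have different optimal policies, and the learner cannot be right on both. The argument uses no Bellman equation and does not ask which condition fails. It holds for every confidence parameter $\delta<1/3$, which is sharp, instead of $\delta<\frac14 n^{-n}$ on $n$ states. The same cones also give the sample complexity of the LSTS algorithms.

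## 1 INTRODUCTION

A policy is Blackwell optimal if it is optimal for all discount factors close enough to one (Blackwell, 1962). The criterion works by breaking ties: the gain comes first, then the bias, then terms of higher order. A learner who only sees noisy rewards cannot certify a tie, so one expects most of this hierarchy to be out of reach.

Boone and Gaujal (2023) made this precise for deterministic Markov decision processes (DMDPs). Their main theorem says that the largest class on which identification is possible is the class $\mathcal H$ of DMDPs with a unique optimal cycle (H1) and a unique bias optimal policy (H2).

**Our contributions.** We prove both directions of this characterization from one observation. Once gain and bias are summed over initial states, H1 and H2 together become a finite system of strict linear inequalities. The solution set is convex, which gives impossibility outside $\mathcal H$. It is open, which gives identification on $\mathcal H$. From MDP theory we only use the existence of a Blackwell optimal policy and the expansion that defines gain and bias. The complete proof is in Sections 2 and 3. Section 4 is a complement that recovers the two sample complexity theorems of the same paper.

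**Related Work.** The original proof selects a frequently returned policy by the pigeonhole principle, which costs the factor $n^{-n}$. It then defeats this policy with one construction when H1 fails and another when H2 fails. The structure of $\mathcal H$, needed for the converse, is derived from an explicit bias formula and a characterization by strict Bellman inequalities. We need none of these steps. We do keep their way of moving a mean by adding a small atom, a device that goes back to Bahadur and Savage (1956).

Boone and Tuynman (2026) treat the more general case of unknown stochastic transitions. They show that finite stopping forces some policy to stay optimal in a neighborhood, and then isolate Bellman optimal policies by perturbing both rewards and transitions. Both earlier proofs, like ours, use the classical principle that a sequential test cannot separate arbitrarily close laws (Hoeffding and Wolfowitz, 1958).

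The picture of open polyhedral cones that fill the reward space up to finitely many hyperplanes is also known. Loff and Skomra (2024, 2026) obtain it for mean-payoff games from the optimality equations, building on Akian et al. (2018). What we add is a description of the cones from which H1 and H2 can be read off directly, and the use of opposite perturbations.

## 2 DETERMINISTIC MDPS AND LINEAR FORMS

Fix a finite directed multigraph with $n$ states and a set $\mathcal Z$ of $m$ arcs, the state-action pairs. Every state has an outgoing arc. Cycles are simple and are viewed as sets of arcs. The graph is *weakly communicating*: every cycle can be reached from every state (see Remark 2).

A DMDP $M$ gives each arc $z$ a reward law $q(z)$ with mean $r(z)$. As in the original paper, DMDPs carry the topology of their mean vectors $r\in\mathbb R^m$. A *policy* $\pi$ picks one outgoing arc at each state, and is also viewed as a set of arcs. The canonical basis of $\mathbb R^m$ is $(e_z)$.

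### 2.1 Blackwell and bias optimality

Let $z_0,z_1,\dots$ be the arcs followed by $\pi$ from a state $x$. They eventually run around a cycle, called the terminal cycle. As $\beta\uparrow1$,

$$v^\pi_\beta(x):=\sum_{t\ge0}\beta^t r(z_t)=\frac{g_\pi(x)}{1-\beta}+h_\pi(x)+o(1), \tag{1}$$

where the *gain* $g_\pi(x)$ is the mean of $r$ on the terminal cycle and $h_\pi(x)$ is the *bias* (Puterman, 1994, Section 8.2). Both are linear in $r$, since $v^\pi_\beta(x)$ is.

A policy is *bias optimal* if it maximizes $(g_\pi(x),h_\pi(x))$ lexicographically at every $x$. It is *Blackwell optimal* if it maximizes $v_\beta^\pi(x)$ at every $x$ for all $\beta$ close enough to $1$. The set $\Pi^*_\infty(r)$ of Blackwell optimal policies is never empty (Blackwell, 1962). By (1), its members are bias optimal.

### 2.2 Total gain and total bias

To each policy we attach two linear forms on $\mathbb R^m$:

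$$G_\pi:=\sum_x g_\pi(x),\qquad B_\pi:=\sum_x h_\pi(x).$$

**Lemma 1.** *(a) The bias optimal policies for $r$ are the lexicographic maximizers of $(G_\pi(r),B_\pi(r))$. (b) Distinct policies have distinct pairs of forms $(G_\pi,B_\pi)$.*

*Proof.* (a) Let $\pi^*$ be bias optimal and let $\pi$ be any policy. Since $g_\pi\le g_{\pi^*}$ coordinatewise, $G_\pi(r)\le G_{\pi^*}(r)$, with equality exactly when $g_\pi=g_{\pi^*}$. In that case $h_\pi\le h_{\pi^*}$ coordinatewise, so $B_\pi(r)\le B_{\pi^*}(r)$, with equality exactly when $h_\pi=h_{\pi^*}$.

(b) Take $z\in\pi\setminus\pi'$ and $r=e_z$. For every $\beta$, we have $\sum_x v_\beta^\pi(x)\ge1$ and $\sum_x v_\beta^{\pi'}(x)=0$. If the pairs were equal, (1) would make the difference tend to $0$. □

## 3 IDENTIFIABLE DMDPS

An *identification algorithm* $\mathcal I$ queries arcs adaptively, possibly using internal randomness. Each query of $z$ returns a fresh sample of $q(z)$. At a stopping time $\tau$, the algorithm outputs a policy $\hat\pi$. It is *$\delta$-probably correct* ($\delta$-PC) on $M$ if

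$$\mathbb P^M\{\tau<\infty,\ \hat\pi\in\Pi^*_\infty(r)\}\ge1-\delta .$$

### 3.1 Assumptions and main theorem

**Reward laws.** Rewards range over a class $\mathcal Q$ of laws with the following property.

**R** *For all $q\in\mathcal Q$ and $\eta\in(0,1)$, every real number close enough to the mean of $q$ is the mean of a law in $\mathcal Q$ within total variation distance $\eta$ of $q$.*

The class of sub-Gaussian laws satisfies R: take $(1-\eta)q+\eta\,\mathrm{Dirac}(c)$ with a suitable $c$. Gaussian laws of a fixed positive variance satisfy it by translation. It also holds if one prescribes the sub-Gaussian constant, as we check in Appendix A.

**The class $\mathcal H$.** It consists of the DMDPs that satisfy both conditions below.

**H1** *Exactly one cycle has maximal mean reward.*

**H2** *Exactly one policy is bias optimal.*

**Theorem 1.** *Let $\delta\in(0,1/3)$, and let $\mathcal D_{\mathcal I}$ denote the set of DMDPs on which an algorithm $\mathcal I$ is $\delta$-PC.*

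*(i) For every $\mathcal I$, the interior of $\mathcal D_{\mathcal I}$ is contained in $\mathcal H$.*

*(ii) For every $\mathcal I$, if $\mathcal D_{\mathcal I}\supseteq\mathcal H$ then $\mathcal D_{\mathcal I}=\mathcal H$.*

*(iii) If the variances in $\mathcal Q$ have a known bound $V>0$, then some $\mathcal I$ has $\mathcal D_{\mathcal I}=\mathcal H$.*

Assertions (i) and (ii) are Theorem 1 of Boone and Gaujal (2023), who state it for $\delta<\frac14n^{-n}$. Assertion (iii) is the converse, which they obtain for a known sub-Gaussian constant.

### 3.2 The class $\mathcal H$ as a union of cones

For $\pi\ne\pi'$, define the linear form

$$\ell_{\pi,\pi'}:=\begin{cases}G_\pi-G_{\pi'}&\text{if $G_\pi\ne G_{\pi'}$ as linear forms,}\\ B_\pi-B_{\pi'}&\text{otherwise.}\end{cases}$$

It is nonzero by Lemma 1(b). The choice between the two lines does not depend on $r$. Hence

$$U_\pi:=\{r\in\mathbb R^m:\ \ell_{\pi,\pi'}(r)>0\text{ for all }\pi'\neq\pi\}$$

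is an open convex cone, possibly empty.

**Proposition 1.** *(a) A vector $r$ lies in $U_\pi$ if and only if it satisfies H1 and H2 with bias optimal policy $\pi$. In that case $\Pi^*_\infty(r)=\{\pi\}$. (b) If no form $\ell_{\pi,\pi'}$ vanishes at $r$, then $r$ lies in one of the cones.*

*Proof.* Let $\mu_C(r)$ be the mean of $r$ on a cycle $C$. Each $G_\pi$ is a sum of $n$ such forms. Moreover, each $n\mu_C$ is some $G_\pi$: follow $C$ on its states, and a shortest path to $C$ elsewhere. So the maximizers of $G_\pi(r)$ are the policies whose terminal cycles are all optimal. Since distinct cycles have distinct forms $\mu_C$,

$$\text{H1 holds}\iff\text{all maximizers of $G_\pi(r)$ have the same form $G_\pi$.} \tag{2}$$

Now $r\in U_\pi$ says that each $\pi'\ne\pi$ satisfies either $G_{\pi'}(r)<G_\pi(r)$, or $G_{\pi'}=G_\pi$ and $B_{\pi'}(r)<B_\pi(r)$. In other words, $\pi$ is the only lexicographic maximizer, and every maximizer of the total gain has the form $G_\pi$. By Lemma 1(a) and (2), these are H2 and H1. The set $\Pi^*_\infty(r)$ is nonempty and consists of bias optimal policies, so it is $\{\pi\}$. This proves (a).

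For (b), a lexicographic maximizer $\pi$ has $\ell_{\pi,\pi'}(r)\ge0$ for all $\pi'\ne\pi$, and by assumption none of these numbers is zero. □

### 3.3 Proof of Theorem 1

*Proof of (i) and (ii).* If either assertion fails, there is $M\in\mathcal D_{\mathcal I}\setminus\mathcal H$ such that $\mathcal I$ is $\delta$-PC on all members of $\mathcal H$ near $M$. Let $r$ be its mean vector. Fix an integer $T$ and $\eta\in(0,1)$.

Finitely many affine hyperplanes cannot cover a ball. So there are arbitrarily small vectors $d$ such that no form $\ell_{\pi,\pi'}$ vanishes at $r+d$ or at $r-d$. By Proposition 1(b), there are policies $\pi^+,\pi^-$ with

$$r+d\in U_{\pi^+},\qquad r-d\in U_{\pi^-}.$$

**These policies differ**: otherwise convexity would put the midpoint $r$ in their cone, whereas $M\notin\mathcal H$.

Take $d$ small enough. By R, there are DMDPs $M^\pm$ with means $r\pm d$ whose reward laws are within total variation distance $\eta$ of those of $M$. They lie in $\mathcal H$ and are near $M$, so $\mathcal I$ is $\delta$-PC on both.

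Couple the runs on $M$ and $M^+$ so that, while their histories agree, the next rewards differ with probability at most $\eta$. The runs then agree up to time $T$ with probability at least $1-T\eta$. The same holds for $M^-$. Since $\pi^\pm$ is the only correct answer on $M^\pm$,

$$\mathbb P^M\{\tau\le T,\ \hat\pi\ne\pi^\pm\}\le\delta+T\eta .$$

Any output differs from $\pi^+$ or from $\pi^-$, so $\mathbb P^M\{\tau\le T\}\le2\delta+2T\eta$. Let $\eta\to0$, then $T\to\infty$:

$$\mathbb P^M\{\tau<\infty\}\le2\delta<1-\delta .$$

This contradicts $M\in\mathcal D_{\mathcal I}$. □

*Proof of (iii).* In round $k=1,2,\dots$, query each arc $\lceil mVk^22^k/\delta\rceil$ times. Form the closed cube of half-width $1/k$ around the empirical means of that round. If this cube lies in some $U_\pi$, stop and return $\pi$.

By Chebyshev's inequality, the $k$-th cube misses $r$ with probability at most $\delta2^{-k}$. So all cubes contain $r$ with probability at least $1-\delta$. Suppose that this happens and that $M\in\mathcal H$, say $r\in U_\pi$. The algorithm stops because $U_\pi$ is open, and it returns $\pi$ because the cones are disjoint. Thus $\mathcal D_{\mathcal I}\supseteq\mathcal H$, and (ii) gives equality. □

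*Remark 1.* The constant $1/3$ cannot be increased. Take one state with two loops and $\delta\in(1/3,1)$. With probability $1/3$ each, return the first loop, return the second, or run the algorithm of (iii) with a small parameter $\delta'\le3\delta-1$. If the means differ, the success probability is at least $(2-\delta')/3\ge1-\delta$. If they are equal, it is at least $2/3$. This algorithm is $\delta$-PC everywhere, so (i) and (ii) fail.

*Remark 2.* Boone and Gaujal phrase weak communication as the uniqueness of the final strongly connected component. This must be read in the usual sense, with no cycle outside that component, or else (i) is false. Indeed, put a loop on each of three states and add arcs $1\to3$ and $2\to3$. Give reward $1$ to the loops at $1$ and $2$, and $0$ to the other arcs. Then H1 fails, yet staying in place is Blackwell optimal for all nearby rewards.

## 4 THE LSTS METHOD REVISITED

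The cones also shorten the analysis of the LSTS algorithms, whose design is due to Boone and Gaujal. In this section there are at least two policies, and rewards satisfy $\mathbb E e^{\lambda(R-\mathbb ER)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, with $\sigma>0$ known. Write $U:=\bigcup_\pi U_\pi$ and $1/\infty=0$.

### 4.1 Boxes inside cones

For $r\in U_{\pi^*}$, the *local suboptimality gap* of an arc $z$ is

$$L_r(z):=\sup\{\epsilon>0:\ \Pi^*_\infty(r+\epsilon e_z)=\Pi^*_\infty(r-\epsilon e_z)=\{\pi^*\}\}.$$

Call $\rho:U\to\mathbb R_+^m$ *admissible* if it is continuous, positive wherever $L$ is finite, and satisfies $\sum_{z\in\pi\cup\pi^*}\rho_r(z)\le1$ for all $r\in U_{\pi^*}$ and $\pi\ne\pi^*$. Set $w_r(z):=\rho_r(z)L_r(z)$, with $w_r(z):=\infty$ if $L_r(z)=\infty$.

**Proposition 2.** *For $r\in U_{\pi^*}$,*

$$\frac1{L_r(z)}=\max_{\pi\ne\pi^*}\frac{|\ell_{\pi^*,\pi}(e_z)|}{\ell_{\pi^*,\pi}(r)}. \tag{3}$$

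*If $\rho$ is admissible and $|d(z)|<w_r(z)$ for all $z$, then $r+d\in U_{\pi^*}$.*

*Proof.* If $\epsilon$ is below the inverse of the right-hand side, both points $r\pm\epsilon e_z$ lie in $U_{\pi^*}$. If it is above, some $\ell_{\pi^*,\pi}$ is negative at one of them, and $\pi^*$ is not bias optimal there. This gives (3).

Next, $\ell:=\ell_{\pi^*,\pi}$ is nonzero and only involves coordinates in $\pi\cup\pi^*$. By (3),

$$|\ell(d)|\le\sum_{z\in\pi\cup\pi^*}|d(z)|\,|\ell(e_z)|<\sum_{z\in\pi\cup\pi^*}\rho_r(z)\,\ell(r)\le\ell(r).$$

Hence $\ell(r+d)>0$. □

### 4.2 Sample complexity

Fix an admissible $\rho$. Let $c_r(z):=w_r(z)^{-2}$, $C_r:=\sum_zc_r(z)$ and $\omega_r:=c_r/C_r$. By (3), $c$ is continuous on $U$, and its support is nonempty and constant on each cone.

Let $N_t(z)$ count the queries of $z$ before time $t\ge1$, and let $\hat r_t$ be the vector of empirical means (zero on unqueried arcs). At time $t$, LSTS proceeds as follows.

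- **Stopping.** It returns $\pi$ if every arc has been queried, $\hat r_t\in U_\pi$, and $N_t(z)\ge2\sigma^2c_{\hat r_t}(z)\log(4mt^3/\delta)$ for all $z$. Call this time $\tau_\delta$.
- **Sampling.** Otherwise it applies the D-tracking rule of Garivier and Kaufmann (2016). If some count is below $\sqrt t-m/2$, it makes a *forced* query of a least queried arc. If not, it queries an arc minimizing $N_t(z)-t\,\omega_{\tilde r_t}(z)$.

Here $\tilde r_t:=(1-\frac1t)\hat r_t+\frac1tu_t$, where the $u_t$ are independent and uniform on $[-1,1]^m$. By Proposition 1(b), $\tilde r_t\in U$ almost surely.

The next statement gathers the guarantees in Theorems 2 and 3 of Boone and Gaujal (2023).

**Theorem 2.** *LSTS is $\delta$-PC on every $M\in\mathcal H$, and*

$$\lim_{\delta\to0}\frac{\mathbb E^M[\tau_\delta]}{\log(1/\delta)}=2\sigma^2\sum_z\frac1{w_r(z)^2}.$$

*Let $A:=\sum_zL_r(z)^{-2}$. For $\rho=\frac1{2n}$, the limit is $8\sigma^2n^2A$. For $\rho=\alpha L^{-2/3}$, with $\alpha=\alpha_r$ as large as admissibility allows, it is at most $8\sigma^2n^{4/3}m^{2/3}A$.*

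*Sketch of the proof.* The stopping rule places a confidence box inside a cone, by Proposition 2. The frequencies $N_t/t$ tend to $c_r/C_r$, so the rule triggers when $t\approx2\sigma^2C_r\log(1/\delta)$. Appendix B gives the complete proof. □

## 5 PERSPECTIVES

Our cones are defined by exponentially many inequalities. This costs nothing in a proof, but the Bellman gaps used by Boone and Gaujal remain the right tool for computing. The argument also relies on the linearity of gain and bias in the unknown parameters. This is lost when transition probabilities must be learned, and it would be interesting to find a substitute for the midpoint argument in the setting of Boone and Tuynman.

## A APPENDIX: A PRESCRIBED SUB-GAUSSIAN CONSTANT

Adding an atom, as in the original proof, may increase the sub-Gaussian constant. This appendix shows that the increase can be avoided, under either of the two common conventions.

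**Lemma 2.** *Fix $\sigma>0$. Property R holds for each of the following classes:*

*(a) the laws with $\mathbb Ee^{\lambda(R-\mathbb ER)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$;*

*(b) the laws with $\mathbb P\{|R-\mathbb ER|>t\}\le\varphi(t):=e^{-t^2/2\sigma^2}$ for all $t\ge0$.*

*Proof.* Let $R\sim q$. By translation, assume $\mathbb ER=0$.

(a) Choose $K$ with $\mathbb P\{|R|>K\}\le\eta/2$. Let $W$ be the union of $\{|R|>K\}$ and an event of probability $\eta/2$ independent of $R$. Let $R_c$ equal $c$ on $W$ and $R$ elsewhere. Its law is within $\eta$ of $q$. Its mean is a strictly increasing affine function of $c$ that vanishes at $c_0:=\mathbb E[R\mid W]$. Put

$$F(\lambda,c):=2\lambda^{-2}\log\mathbb Ee^{\lambda(R_c-\mathbb ER_c)},\qquad F(0,c):=\operatorname{Var}R_c .$$

We claim that $F(\lambda,c_0)<\sigma^2$ for all $\lambda$. This is clear if $R$ is constant. Otherwise $R$ is not constant on $W$. By Jensen's inequality, replacing it by its conditional mean there strictly lowers $\mathbb Ee^{\lambda R}$ for $\lambda\neq0$, and strictly lowers the variance, which was at most $\sigma^2$.

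The variables $R_c$ are uniformly bounded for $|c-c_0|\le1$. So $F$ is continuous, and tends to $0$ as $|\lambda|\to\infty$, uniformly in such $c$. By compactness, $F(\cdot,c)\le\sigma^2$ for all $c$ near $c_0$.

(b) Let $\nu$ be the restriction of $(1-\eta)q$ to $[-K,K]$, and set $p:=1-\nu(\mathbb R)\ge\eta$ and $\mu:=\int x\,d\nu$. Choose $K$ so large that $p\le2\eta$ and $|\mu|\le\eta\varphi(1)/4$. For $|s|\le\eta\varphi(1)/4$, write $(1-p)s-\mu=b\xi$ with $b\ge0$ and $\xi=\pm1$. Then $b\le\eta\varphi(1)/2\le p$, and

$$q_s:=\nu+b\,\mathrm{Dirac}(s+\xi)+(p-b)\,\mathrm{Dirac}(s)$$

is a law of mean $s$ within $2\eta$ of $q$.

Its tail $q_s\{|x-s|>t\}$ vanishes for $t\ge K+1$. On $[0,K+1]$, it is at most $(1-\eta)\varphi((t-|s|)_+)+b\mathbf 1_{t<1}$. The second term is at most $\frac\eta2\varphi(t)$. For small $s$, the first is at most $(1-\frac\eta2)\varphi(t)$ on the whole interval, since $\varphi$ is positive and uniformly continuous there. So $q_s$ is in the class. As $\eta$ is arbitrary, R follows. □

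## B APPENDIX: PROOF OF THEOREM 2

The sampling rule does not depend on $\delta$, so we let it run forever. Say that a random sequence converges *quickly* (Lai, 1976) if, for every $\eta>0$, the last time at which it is more than $\eta$ from its limit has finite expectation. This property passes to pairs of sequences, and to images under maps that are continuous at the limit.

**Step 1: the estimates converge quickly.** We claim that $\min_zN_t(z)\ge\sqrt t/2$ for all $t$ beyond some $t_0(m)$. If this fails at a large $t$, every query in $[t/2,t)$ is forced and goes to an arc whose count is below $\sqrt t/2$. There can be at most $m(\sqrt t/2+1)$ such queries, a contradiction.

For $t\ge t_0$, a union bound over arcs and counts then gives

$$\mathbb P\{\|\hat r_t-r\|_\infty>\eta\}\le2mt\exp\!\big(-\eta^2\sqrt t/(4\sigma^2)\big).$$

These bounds remain summable after multiplication by $t$. So $\hat r_t\to r$ quickly, and hence $\tilde r_t\to r$ and $\omega_{\tilde r_t}\to\omega_r$ quickly.

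**Step 2: the frequencies converge quickly.** Fix $\eta>0$. Let $S\ge1$ be an integrable time from which $\|\omega_{\tilde r_s}-\omega_r\|_\infty\le\eta$. Suppose that $z$ is queried at a time $s\ge S$. If the query is forced, then $N_s(z)\le\sqrt s$. Otherwise $N_s(z)\le s\,\omega_{\tilde r_s}(z)$, because the quantities being minimized sum to $-1$. Considering the last query of $z$ before $t$, we obtain

$$N_t(z)\le t\,\omega_r(z)+D_t,\qquad D_t:=\eta t+\sqrt t+S.$$

The counts sum to $t-1$, so also $N_t(z)\ge t\,\omega_r(z)-mD_t$. Thus $\|N_t/t-\omega_r\|_\infty\le3m\eta$ for $t\ge S/\eta+\eta^{-2}$, and $N_t/t\to\omega_r$ quickly.

**Step 3: the stopping time.** If every arc has been queried and $\hat r_t\in U$, set

$$Y_t:=\min_{z:\ c_{\hat r_t}(z)>0}\frac{N_t(z)}{t\,c_{\hat r_t}(z)},$$

and set $Y_t:=0$ otherwise. Then $\tau_\delta$ is the first $t$ with $tY_t\ge2\sigma^2\log(4mt^3/\delta)$. The support of $c$ is constant near $r$, so Steps 1 and 2 give $Y_t\to1/C_r$ quickly.

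Fix $0<y<1/C_r$, and an integrable time $S'$ from which $Y_t\ge y$. Let $t_\delta$ be the least integer such that $ty\ge2\sigma^2\log(4mt^3/\delta)$ for all $t\ge t_\delta$. Then $\tau_\delta\le S'+t_\delta$, and $t_\delta\sim2\sigma^2y^{-1}\log(1/\delta)$ as $\delta\to0$. So $\tau_\delta$ is almost surely finite, and letting $y\uparrow1/C_r$ gives

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le2\sigma^2C_r .$$

Conversely, every $Y_t$ is finite, so $\tau_\delta\to\infty$ almost surely as $\delta\to0$. Therefore $\tau_\delta/\log(1/\delta)\ge2\sigma^2/Y_{\tau_\delta}\to2\sigma^2C_r$, and Fatou's lemma gives the matching lower bound.

**Step 4: correctness.** The mean of $s$ samples of $z$ deviates from $r(z)$ by $\sqrt{2\sigma^2\log(4mt^3/\delta)/s}$ or more with probability at most $\delta/(2mt^3)$. The sum of these probabilities over all $z$ and all $1\le s<t$ is below $\delta$. If no such deviation occurs, then $|r(z)-\hat r_{\tau_\delta}(z)|<w_{\hat r_{\tau_\delta}}(z)$ for all $z$. By Proposition 2, $r$ lies in the same cone as $\hat r_{\tau_\delta}$, so the output is correct.

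**Step 5: the two choices of $\rho$.** The choice $\rho=\frac1{2n}$ is admissible since $|\pi\cup\pi^*|\le2n$, and it gives $C_r=4n^2A$.

For the second choice, $\alpha^{-1}=\max_{\pi\ne\pi^*}\sum_{z\in\pi\cup\pi^*}L_r(z)^{-2/3}$, which is positive and continuous by (3). By Hölder's inequality, the sum of $L_r(z)^{-2/3}$ over any $k$ arcs is at most $k^{2/3}A^{1/3}$. Hence

$$C_r=\alpha^{-2}\sum_zL_r(z)^{-2/3}\le(2n)^{4/3}m^{2/3}A\le4n^{4/3}m^{2/3}A. \qquad\square$$
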